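# Model-based RL without Realizability: Coverage Conditions and the Price of Model Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a sample-efficient model-based learner must lose when its best model matches the environment only up to total variation $\epsilon$ under each policy. Suppose that in every model, some executable mixture of policies covers all but a mass $u(R)$ of each occupancy measure, up to a factor $R$. For every profile $u$, we show that the optimal error is $\inf_R\{R\epsilon+u(R)\}$, up to horizon and logarithmic factors. Under coverability $C$ and horizon $H$, it is $\widetilde\Theta(\sqrt{HC\epsilon})$. Thus even constant coverability allows model error to be amplified exponentially in the horizon. It also rules out additive corruption bounds: $\Gamma$ corrupted episodes out of $T$ cost regret $\widetilde\Theta(\sqrt{HCT\Gamma})$. All our upper bounds come from one variant of optimistic posterior sampling, which scores each model against an independent posterior sample.

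## 1 Introduction

The general theory of model-based RL rests on two premises: the environment has a structure that permits exploration, and it belongs to the learner's model class. Agarwal and Zhang (2022) reduced the first premise to a single decoupling inequality, under which their optimistic posterior sampling algorithm, MOPS, is sample-efficient. They left open how the guarantees degrade under misspecification or corruption. The second premise is never exactly true, so this question decides how much of the theory applies to learned models.

We use a natural notion of model error: some model predicts the trajectory law of every policy to within total variation $\epsilon$. Its optimal policy is then $2\epsilon$-optimal, and exponentially many episodes suffice to do about as well. We ask what polynomially many episodes can achieve.

We answer this for coverage conditions, which require that the states reached by all policies be dominated by one distribution. Under realizability, Xie et al. (2023) showed that this distribution only has to exist. It need not be known, and no policy has to produce it. We show that this is no longer enough once the model is slightly wrong. The price of model error is set by the coverage that can be *executed*.

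- **A law for every coverage profile.** If executable mixtures leave mass $u(R)$ uncovered at ratio $R$, the optimal error is $\inf_R\{R\epsilon+u(R)\}$, up to horizon and logarithmic factors (Theorem 1). It is linear in $\epsilon$ for low-rank and exogenous block MDPs.
- **A square-root law for coverability.** The optimal error is $\widetilde\Theta(\sqrt{HC\epsilon})$, with matching dependence on all three parameters (Theorem 2). This holds already with two actions and $C=4$.
- **No additive corruption bound.** Under coverability, regret of the form $\sqrt T+\Gamma$ is impossible, even against an oblivious adversary with a known budget.
- **Robustness under decoupling.** The decoupling condition of Agarwal and Zhang gives guarantees under misspecification and adaptive corruption, with no bound on likelihood ratios (Theorem 3 and Proposition 2).

There are two main ideas. The upper bound in Theorem 1 uses a decoupling inequality with exponent one, which holds even though each sampled model may be wrong about its own cover. The lower bounds replace the history of a combination lock by a short random fingerprint. This makes the lock easy to cover, at the cost of rare collisions, and model error can erase exactly those collisions.

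## 2 Related work

**Misspecification.** Linear function approximation amplifies error by about $\sqrt d$ in dimension $d$ (Du et al., 2020; Lattimore et al., 2020). Error linear in the misspecification is achievable under Bellman rank (Jiang et al., 2017), and under eluder dimension with on-policy moment conditions (Li and Yang, 2024). The closest work is that of Amortila, Cao and Krishnamurthy (2024). They show, for value functions, that coverability causes *no* amplification when the error is uniform over states. We find the opposite when the error is averaged under each policy. Ross and Bagnell (2012) give bounds of the form concentrability times model error, given an exploratory distribution. Theorem 1 removes the need to know that distribution, and shows that interaction cannot remove the concentrability factor.

**Corruption.** Following Lykouris et al. (2021), Wei et al. (2022) obtained additive bounds for tabular and linear MDPs, and a bound of order $\sqrt{(1+\Gamma)T}$ under Bellman-eluder dimension. Ye et al. (2024) obtained additive bounds for model classes of small eluder dimension. We show that such bounds cannot extend to coverability or Hellinger decoupling. Chen and Rakhlin (2025) bound the complexity of contaminated decision making by a decision-estimation coefficient. To our knowledge, it has not been evaluated under coverage conditions.

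**Coverage.** Amortila, Foster and Krishnamurthy (2024) study executable relaxations of coverability. Our profile is a hockey-stick divergence, which also governs approximate rejection sampling (Block and Polyanskiy, 2023).

**Borrowed techniques.** The optimism term is due to Zhang (2022). Our likelihood score is a variant of the $\rho$-estimation statistic (Baraud et al., 2017), and our total variation score is a Scheffé test (Devroye and Lugosi, 2001). Baraud and Birgé (2020) and Baraud (2024) build posteriors from such tests for non-interactive data. Proposition 4 uses the law of total variance, as in Azar et al. (2017) and Wang et al. (2024), and a Hellinger process estimate (Jacod and Shiryaev, 2003). The lower bounds use random linear hashing (Carter and Wegman, 1979). They hide a latent bit in a random set of observations, as in Foster et al. (2022).

## 3 Setting and Preliminaries

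An episode starts from a context $x^1$ and lasts $H$ steps. A model $M$ gives the joint law $P_M^h(\cdot\mid z)$ of the reward and next state at each state-action pair $z$. We take all spaces and model classes to be countable, and assume that each model has an optimal policy $\pi_M$. Rewards are nonnegative, and the total reward from any state is at most one.

Policies may be randomized and history dependent. We write $P_M^\pi$ for the trajectory law, $V_M^\pi$ for the value, $V_M$ for the optimal value, and $d_M^{h,\pi}$ for the law of $z^h=(x^h,a^h)$. For a distribution $\mu$ over policies, $d_M^{h,\mu}=\mathbb E_{\pi\sim\mu}d_M^{h,\pi}$. All of these depend on the context, which we usually suppress.

Let $\mathrm{TV}(P,Q)=\frac12\sum|P-Q|$ and $D^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, so that $D^2/2\le \mathrm{TV}\le D$. Since $P-Q=(\sqrt P-\sqrt Q)^2+2\sqrt Q(\sqrt P-\sqrt Q)$, Cauchy–Schwarz gives

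$$|\mathbb E_Pf-\mathbb E_Qf|\le \|f\|_\infty D^2(P,Q)+2D(P,Q)\sqrt{\mathbb E_Qf^2}.\tag{1}$$

**Corruption.** Let $M_\star$ be a nominal MDP. In round $t$, an adversary picks a context. The learner then recommends a policy $\hat\pi_t$ and executes a policy $\pi_t$. The trajectory $\tau_t$ has a law $Q_t$, which the adversary may choose after seeing $\pi_t$. Define

$$\mathrm{Reg}_T=\mathbb E\sum_{t\le T}\big[V_\star-V_\star^{\hat\pi_t}\big](x_t^1),\qquad \Gamma_{\mathrm{TV}}=\mathbb E\sum_{t\le T}\mathrm{TV}(Q_t,P_\star^{\pi_t}).$$

Define $\Gamma_{\mathrm H}\le2\Gamma_{\mathrm{TV}}$ in the same way using $D^2$. If at most $\Gamma$ episodes are corrupted, then $\Gamma_{\mathrm{TV}}\le\Gamma$. When $\pi_t=\hat\pi_t$, $\mathrm{Reg}_T$ is the usual regret.

**Misspecification.** Fix a context. An environment $E$ may be history dependent, and has total reward in $[0,1]$. It is *$\epsilon$-close* to a class $\mathcal M$ if some $M\in\mathcal M$ satisfies $\sup_\pi \mathrm{TV}(P_M^\pi,P_E^\pi)\le\epsilon$. The minimax error after $n$ episodes is

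$$\mathrm{err}_n(\mathcal M,\epsilon)=\inf_{\text{learners}}\ \sup_{E\ \epsilon\text{-close to }\mathcal M}\mathbb E\big[V_E-V_E^{\hat\pi}\big].$$

Take $M_\star$ to be the approximating model, so that $\Gamma_{\mathrm{TV}}\le\epsilon n$. Returning $\hat\pi_t$ for a uniformly random $t$ gives

$$\mathbb E\big[V_E-V_E^{\hat\pi}\big]\le 2\epsilon+\mathrm{Reg}_n/n.\tag{2}$$

**Definition 1 (Coverability; Xie et al., 2023).** An MDP $M$ has coverability at most $C$ if $\sum_z\sup_\pi d_M^{h,\pi}(z)\le C$ for every level $h$ and context.

**Definition 2 (Coverage profile).** Let $u:[4,\infty)\to[0,1]$ be nonincreasing. A class $\mathcal M$ has profile $u$ if, for each $R\ge4$, $M\in\mathcal M$ and context, some distribution $\mu_M$ over policies satisfies

$$\sum_z\big(d_M^{h,\pi}(z)-R\,d_M^{h,\mu_M}(z)\big)_+\le u(R)\qquad\text{for all }\pi\text{ and }h.$$

We set $\Phi_u(\epsilon)=\min\big\{1,\ \inf_{R\ge4}[R\epsilon+u(R)]\big\}$.

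The cover $\mu_M$ depends on the model, so the learner does not know which cover to run.

## 4 Dueling Optimistic Posterior Sampling

Under exact likelihood updates, one impossible transition eliminates a model forever. We use a bounded comparison with a rival model instead.

> **Algorithm 1: Dueling Optimistic Posterior Sampling (DOPS)**
>
> **Require:** prior $p_0$, generator $\pi_{\rm gen}$, score $s$, parameters $\eta,\gamma>0$. Set $p_1=p_0$.
>
> For $t=1,\dots,T$:
> 1. Observe $x_t^1$, draw $M_t\sim p_t$, and recommend $\hat\pi_t=\pi_{M_t}$.
> 2. Execute $\pi_t\sim\pi_{\rm gen}(p_t)$ and observe $\tau_t$.
> 3. Draw a fresh rival $M_t'\sim p_t$, and let $s_t(M)=s(P_M^{\pi_t},P_{M_t'}^{\pi_t};\tau_t)$.
> 4. Set $p_{t+1}(M)\propto p_t(M)\exp\big(\eta s_t(M)+\gamma V_M(x_t^1)\big)$.

**Scores.** With $0/0=0$ and $\phi=\frac12\operatorname{sign}(P-P')$, we use

$$s_{\mathrm H}(P,P';\tau)=\frac{P(\tau)-P'(\tau)}{P(\tau)+P'(\tau)},\qquad s_{\mathrm{TV}}(P,P';\tau)=\phi(\tau)-\frac{\mathbb E_P\phi+\mathbb E_{P'}\phi}{2}.$$

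Both lie in $[-1,1]$ and change sign when $P$ and $P'$ are exchanged. A posterior sample therefore scores zero on average, whatever the data.

**Policy generator.** The generator maps a posterior and a context to a distribution over policies. Under coverability, we execute $\pi_t=\hat\pi_t$. Under a coverage profile, we draw $M\sim p_t$ and use $\pi_M$ or a draw from $\mu_M$, with probability $1/2$ each.

## 5 Main Results

Throughout, $O(\cdot)$ hides absolute constants, and $L$ is an integer with $3\le L<H$.

**Theorem 1 (The price of model error).** Fix a profile $u$ and $\epsilon\in(0,1)$.

(a) Every finite class with profile $u$ satisfies $\mathrm{err}_n(\mathcal M,\epsilon)=O\big(H^2\,\Phi_u(\epsilon)\big)$ for $n\ge\epsilon^{-2}\ln|\mathcal M|$.

(b) Some class with profile $u$, two actions and $2^L$ models satisfies $\mathrm{err}_n(\mathcal M,\epsilon)\ge\Phi_u(\epsilon)/(64L)$ for all $n<2^{L-2}$. The hard environments are MDPs.

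With $L$ of order $\log n$, the bounds agree up to a factor $H^2\log n$. Here are three examples, for small $\epsilon$.

| Profile $u(R)$ | Order of $\Phi_u(\epsilon)$ |
|---|---|
| $\mathbf 1\{R<C\}$ | $C\epsilon$ |
| $\min\{1,(C/R)^\beta\}$ | $(C\epsilon)^{\beta/(1+\beta)}$ |
| $\min\{1,C/\ln R\}$ | $C/\ln(1/\epsilon)$ |

**Theorem 2 (The square-root law for coverability).**

(a) Let $\mathcal M$ be finite, let $M_\star\in\mathcal M$ have coverability at most $C$, and let $\Gamma\ge\Gamma_{\mathrm{TV}}$ be known. Then DOPS with $\pi_t=\hat\pi_t$ has

$$\mathrm{Reg}_T=O\Big(\sqrt{HCT\,(\ln|\mathcal M|+\Gamma)}\Big).$$

Its error in an $\epsilon$-close environment is $O\big(\sqrt{HC(\epsilon+\ln|\mathcal M|/n)}\big)$, provided that either the environment or its approximating model is an MDP with coverability at most $C$.

(b) Let $C\ge4$ and $0<\epsilon\le1/(16L)$. Some class with two actions and $2^L$ models satisfies

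$$\mathrm{err}_n(\mathcal M,\epsilon)\ge\frac14\min\Big\{1,\frac{\sqrt{HC\epsilon}}{8L}\Big\}\qquad\text{for all }n<2^{L-2}.$$

All the models and hard environments are MDPs with coverability at most $C$.

(c) Let $C\ge4$, $T\le2^{L-2}$ and $1\le\Gamma\le T/(8L)$. There is a class of $2^L$ two-action MDPs with coverability at most $C$ for which the following holds. For every learner, some $M_\star$ in the class and some oblivious adversary, who replaces at most $\Gamma$ episodes by episodes of other MDPs, force

$$\mathrm{Reg}_T\ge\frac14\min\Big\{T,\frac{\sqrt{HCT\Gamma}}{12L}\Big\}.$$

To see the consequences, take $C=4$ and $H=L+1$. For a learner that uses $(H/\epsilon)^a$ episodes, set $\epsilon=2^{-H/(2a)}$ with $H$ large. By (b), its error exceeds $\epsilon$ by a factor $2^{\Omega(H/a)}$. In (c), take $T=2^{L-2}$ and $\Gamma=\sqrt T$. The horizon and $\ln|\mathcal M|$ are then $O(\log T)$, yet the regret is $\widetilde\Omega(T^{3/4})$.

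Some upper limit on $n$ is necessary. With two actions, importance sampling evaluates every $\pi_M$ to accuracy $\epsilon$ from $\widetilde O(2^H\epsilon^{-2}\ln|\mathcal M|)$ episodes.

The upper bounds follow from a trajectory-level form of decoupling.

**Definition 3 (Decoupling).** Let $\mathsf D$ be $D^2$ or $\mathrm{TV}$. A generator has $\mathsf D$-decoupling $(\mathrm{dc},\alpha,\epsilon_0)$ at $M_\star$, with $\mathrm{dc}\ge1$, if for all contexts and all distributions $p$ over $\mathcal M$,

$$\mathbb E_{M\sim p}\big[V_M-V_\star^{\pi_M}\big]\le\Big(\mathrm{dc}\cdot\mathbb E_{M\sim p}\,\mathbb E_{\pi\sim\pi_{\rm gen}(p)}\mathsf D(P_M^\pi,P_\star^\pi)\Big)^\alpha+\epsilon_0 .$$

Let $\mathcal M(\epsilon)=\{M:\sup_{x^1,\pi}D^2(P_M^\pi,P_\star^\pi)\le\epsilon\}$ and $\omega=\inf_{\epsilon\ge0}[T\epsilon-\ln p_0(\mathcal M(\epsilon))]$. The corresponding quantity of Agarwal and Zhang requires a small KL divergence at every state-action pair.

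**Theorem 3 (Robustness under decoupling).**

(a) Assume $D^2$-decoupling with $0<\alpha\le1/2$, where $M_\star$ need not belong to $\mathcal M$. Let $r>0$ satisfy $r\ge(\omega+\Gamma_{\mathrm H})/T$. With the score $s_{\mathrm H}$, $\eta=1/320$ and $\gamma=r(\mathrm{dc}\cdot r)^{-\alpha}$,

$$\mathrm{Reg}_T/T\le O\big((\mathrm{dc}\cdot r)^\alpha\big)+\epsilon_0 .$$

(b) Assume TV-decoupling with $\alpha=1$, a finite class containing $M_\star$, and a uniform prior. With the score $s_{\mathrm{TV}}$, $\eta=\sqrt{\ln|\mathcal M|/(4T)}$ and $\gamma=\eta/(2\,\mathrm{dc})$,

$$\mathrm{Reg}_T\le \mathrm{dc}\Big(2\Gamma_{\mathrm{TV}}+7\sqrt{T\ln|\mathcal M|}\Big)+\epsilon_0T .$$

Part (b) needs no knowledge of the corruption level.

### Proof of Theorem 3

We use two statements, proved in Appendix A.

**Proposition 1 (Online learning).** Let $\eta\le1/2$, and let $p_B$ be $p_0$ conditioned on a set $B$ of positive mass. For either score,

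$$\mathbb E\sum_{t}\Big[\eta\,\mathbb E_{p_B}s_t-2\eta^2\,\mathbb E_{p_t}s_t^2+\gamma\big(\mathbb E_{p_B}V_M-\mathbb E_{p_t}V_M\big)\Big]\le\ln\frac1{p_0(B)}+\frac{\gamma^2T}4 .$$

**Lemma 1 (Scores).** For distributions $P,P',Q$, put $a=D^2(P,Q)$ and $a'=D^2(P',Q)$. The scores of $P$ against $P'$ satisfy

$$\mathbb E_Qs_{\mathrm H}\ge \frac{a'}8-6a,\qquad \mathbb E_Qs_{\mathrm H}^2\le5(a+a'),\qquad \mathbb E_Qs_{\mathrm{TV}}\ge\frac12\mathrm{TV}(P,P')-\mathrm{TV}(P,Q).$$

*Proof of Theorem 3.* In each part, let $I_t=\mathbb E_{M\sim p_t}\mathsf D(P_M^{\pi_t},P_\star^{\pi_t})$ and $c_t=\mathsf D(Q_t,P_\star^{\pi_t})$.

(a) We may assume $r\le1$. Take $B=\mathcal M(\epsilon)$, and let $J_t=\mathbb E_{M\sim p_t}D^2(P_M^{\pi_t},Q_t)\ge I_t/2-c_t$. Every $M\in B$ has $D^2(P_M^{\pi_t},Q_t)\le2\epsilon+2c_t$. By Lemma 1, the first two terms in Proposition 1 have conditional expectation at least

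$$\eta\Big(\frac{J_t}8-12\epsilon-12c_t\Big)-20\eta^2J_t\ \ge\ \frac{I_t}{10240}-\frac{\epsilon+c_t}{25}.$$

Also $V_M\ge V_\star-\sqrt\epsilon$ on $B$, and $\gamma\sqrt\epsilon\le(\gamma^2+\epsilon)/2$. Optimizing over $\epsilon$ gives

$$\mathbb E\sum_t\Big[\frac{I_t}{10240}+\gamma\big(V_\star-\mathbb E_{p_t}V_M\big)\Big]\le rT+\gamma^2T.$$

Divide by $\gamma T$ and add the decoupling inequality:

$$\frac{\mathrm{Reg}_T}T\le\frac r\gamma+\gamma+\sup_{I\ge0}\Big[(\mathrm{dc}\cdot I)^\alpha-\frac I{10240\gamma}\Big]+\epsilon_0 .$$

The first two terms are each at most $(\mathrm{dc}\cdot r)^\alpha$. With $I=10240\,rv$, the bracket equals $(\mathrm{dc}\cdot r)^\alpha[(10240v)^\alpha-v]\le2560(\mathrm{dc}\cdot r)^\alpha$.

(b) The bound is trivial unless $0<\ln|\mathcal M|\le T$, so we may assume $0<\eta\le1/2$. Take $B=\{M_\star\}$. Proposition 1 and Lemma 1 give

$$\mathbb E\sum_t\Big[\frac\eta2I_t+\gamma\big(V_\star-\mathbb E_{p_t}V_M\big)\Big]\le\eta\Gamma_{\mathrm{TV}}+\ln|\mathcal M|+3\eta^2T.$$

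Since $\eta/2=\gamma\cdot\mathrm{dc}$, the left side is at least $\gamma(\mathrm{Reg}_T-\epsilon_0T)$. Substituting $\eta$ and $\gamma$ finishes the proof. ∎

## 6 Structural Conditions and Decoupling Estimates

The propositions in this section are proved in Appendix B.

### 6.1 Witness rank and linear models

**Proposition 2.** Suppose the coefficients $\mathrm{dc}^h(\epsilon_0,p,\pi_{\rm gen}(h,p),\alpha)$ of Agarwal and Zhang (2022, Definition 2) are at most $c\ge1$ for all $h$ and $p$. Then their generator, with $h$ uniform, has $D^2$-decoupling $(8cH^{1/\alpha},\alpha,H\epsilon_0)$.

Theorem 3(a) therefore gives average regret $O\big(H(c(\omega+\Gamma_{\mathrm H})/T)^\alpha+H\epsilon_0\big)$ under their conditions. Corruption enters exactly as additional model complexity does.

### 6.2 Executable coverage

**Proposition 3.** Let $\mathcal M$ have profile $u$, and fix $R\ge4$. At *any* MDP $M_\star$, the cover generator of Section 4 has TV-decoupling $(60H^2R,\ 1,\ 4Hu(R))$.

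A sampled model's cover is only guaranteed to work in that model. An induction over levels would lose a factor $R$ at each one. We instead show that the region where the covers fail has mass controlled by the very error we are bounding. On that region, the usual square-root decoupling is enough.

*Proof of Theorem 1(a).* By Theorem 3(b), Proposition 3 and (2), the error is at most $2\epsilon+540H^2R\epsilon+4Hu(R)$ for every $R\ge4$. ∎

**Examples.** Suppose there are $K$ actions and each model has transitions of rank $d$. Its state occupancies at a given level span at most $d$ dimensions. A 2-approximate barycentric spanner (Awerbuch and Kleinberg, 2008) gives $d$ policies whose occupancies, summed and doubled, dominate all the others. Follow these with a uniform action and mix over levels. This gives $u(R)=0$ for $R\ge2dHK$.

In an exogenous block MDP with $S$ endogenous states, the rank can be arbitrarily large. Even given the exogenous path, no policy reaches an endogenous state more often than the best policy that ignores this path. Hence $u(R)=0$ for $R\ge SHK$. In both examples, Theorem 3(b) is additive in the unknown corruption, with adversarial contexts.

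### 6.3 Coverability

**Proposition 4.** If $M_\star$ has coverability at most $C$, then executing $\pi_M$ for $M\sim p$ has $D^2$-decoupling $(6000HC,\ 1/2,\ 0)$.

*Proof of Theorem 2(a).* Apply Theorem 3(a) and Proposition 4 with a uniform prior. If $M_\star\in\mathcal M$, then $\omega\le\ln|\mathcal M|$, and (2) converts regret to error. If the environment is the coverable MDP, take it as $M_\star$. Then $\Gamma_{\mathrm H}=0$ and $\omega\le2\epsilon n+\ln|\mathcal M|$. ∎

## 7 Lower Bounds from Fingerprints

Fix $q=2^b\ge2$ and $\Delta\in(0,1]$, and let $k=\lfloor(H-1)/L\rfloor\ge H/(2L)$. The actions are $0$ and $1$.

**The public process.** With probability $1-\Delta$, the first transition leads to an absorbing state. Otherwise it picks a uniform slot $j\in[k]$. The process then waits until step $2+(j-1)L$, runs a *test* of $L$ steps, and is absorbed. Actions matter only during the test.

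The test starts from $y_0=0\in\mathbb F_2^b$. At its $i$-th step, the agent plays $a_i$, and only then is a uniform $\lambda_i\in\mathbb F_2^b$ drawn. The next state, which we call a test state, is

$$(j,\lambda_1,\dots,\lambda_i,y_i),\qquad y_i=y_{i-1}+a_i\lambda_i .$$

For a secret $\theta\in\{0,1\}^L$, let $g_i=y_i+\sum_{l\le i}\theta_l\lambda_l$, which is a function of the state. If $a_i=\theta_i$ then $g_i=g_{i-1}$, and otherwise $g_i=g_{i-1}+\lambda_i$. Call step $i$ a *collision* if $a_i\ne\theta_i$ and $\lambda_i=g_{i-1}$. Considering the last wrong action gives the following fact.

> **(F)** Each step is a collision with conditional probability at most $1/q$. If there is no collision, then $g_L=0$ exactly when the agent has played $\theta$.

The agent controls only $y_i$, which takes $q$ values, so the process is easy to cover. If reward is paid whenever $g_L=0$, collisions reveal $\theta$. The next two propositions, proved in Appendix C, remove this evidence at a cost of order $\Delta L/q$.

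**Proposition 5 (Misspecification).** There are a class of $2^L$ models and a family of MDP environments such that:

1. Every environment is $(2\Delta L/q)$-close to the class.
2. All models and environments have coverability at most $2+4\Delta q/k$.
3. In every model, with $\mu_M$ the uniform policy, the sum in Definition 2 is at most $\Delta$ for $R\ge2$, and is zero for $R\ge2q$.
4. Every learner using $n<2^{L-2}$ episodes has expected error at least $\Delta/4$ in some environment.

**Proposition 6 (Contamination).** Let $q\ge2L$. There are MDPs $M_\theta$, $\theta\in\{0,1\}^L$, with optimal value $\Delta$ and coverability at most $2+4\Delta q/k$. For each, there is an adversary who independently replaces each episode, with probability at most $2\Delta L/q$, by an episode of another MDP. For uniform $\theta$, any policy computed from $n<2^{L-2}$ such episodes has expected value at most $\Delta/4$ in $M_\theta$.

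*Proof of Theorem 1(b).* Write $\Phi=\Phi_u(\epsilon)$ and $R_0=\Phi/(2\epsilon)$. For $4\le R\le R_0$, we have $u(R)\ge\Phi-R\epsilon\ge\Phi/2$. Let $q$ be the largest power of two with $2q\le\max\{R_0,4\}$, so that $q>R_0/4$. Let $\Delta=\Phi/(16L)$.

Every $R$ with $4\le R<2q$ satisfies $u(R)\ge\Delta$, so the class in Proposition 5 has profile $u$. Also $2\Delta L/q\le\Phi/(2R_0)=\epsilon$. Item 4 gives the claim. ∎

*Proof of Theorem 2(b) and (c).* Let $\Delta=\min\{1,\sqrt{HC\epsilon}/(8L)\}$. Since $HC\ge4L$ and $\epsilon\le1/(16L)$, we have $\Delta\ge\epsilon$. Let $q$ be the power of two in $[2\Delta L/\epsilon,\,4\Delta L/\epsilon)$. Then $q\ge2L$, $2\Delta L/q\le\epsilon$, and

$$2+\frac{4\Delta q}k\le2+\frac{32\Delta^2L^2}{H\epsilon}\le2+\frac C2\le C .$$

Proposition 5 gives (b).

For (c), use these parameters with $\epsilon=\Gamma/(2T)$. The adversary of Proposition 6 draws its replacements in advance and cancels any beyond its budget. By Markov's inequality, it cancels one with probability at most $1/2$. Each $\hat\pi_t$ thus has expected value at most $\Delta/4+\Delta/2$, and the regret averaged over $\theta$ is at least $T\Delta/4$. ∎

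## 8 Conclusion

Under coverage conditions, the price of model error is $\inf_R\{R\epsilon+u(R)\}$, and optimistic posterior sampling with bounded pairwise scores attains it up to horizon and logarithmic factors. Coverability and Hellinger decoupling guarantee only a square-root dependence on the error.

Several questions remain. Theorem 1 leaves a gap of $H^2\log n$. It is also a worst case over classes with a given profile, and further structure such as low Bellman rank can improve on it. Our additive corruption bound concerns the recommended policies, and we do not prove it for the executed ones. Finally, DOPS assumes that one can sample the posterior and compute policies or covers in a sampled model. We make no claim about its running time.

## Appendix A: Analysis of the posterior updates

**Proof of Proposition 1.** Let $Z_t=\mathbb E_{p_t}\exp(\eta s_t+\gamma V_M)$. By Cauchy–Schwarz,

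$$\ln Z_t\le\tfrac12\ln\mathbb E_{p_t}e^{2\eta s_t}+\tfrac12\ln\mathbb E_{p_t}e^{2\gamma V_M}.$$

Apply $e^x\le1+x+x^2$ for $|x|\le1$ to the first term, and Hoeffding's lemma to the second. This gives

$$\ln Z_t\le\eta\,\mathbb E_{p_t}s_t+2\eta^2\,\mathbb E_{p_t}s_t^2+\gamma\,\mathbb E_{p_t}V_M+\gamma^2/4 .$$

The first term has mean zero over the fresh rival, by antisymmetry. In the other direction, telescoping and Jensen's inequality give

$$\sum_t\ln Z_t=\ln\mathbb E_{p_0}\exp\sum_t\big(\eta s_t+\gamma V_M(x_t^1)\big)\ge\ln p_0(B)+\mathbb E_{p_B}\sum_t\big(\eta s_t+\gamma V_M(x_t^1)\big).$$

Take expectations and combine the two bounds. ∎

**Proof of Lemma 1.** Let $\chi=\sum(P-P')^2/(P+P')=\sum(P+P')s_{\mathrm H}^2$. Then $D^2(P,P')\le\chi\le2D^2(P,P')$, so the triangle inequality gives $a'/2-a\le\chi\le4(a+a')$.

Writing $P=\frac12(P+P')+\frac12(P-P')$ shows that $\mathbb E_Ps_{\mathrm H}=\chi/2$. By (1),

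$$\mathbb E_Qs_{\mathrm H}\ge\chi/2-a-2\sqrt{a\chi}\ge\chi/4-5a\ge a'/8-6a .$$

Pointwise, $Q\le P+P'+(\sqrt Q-\sqrt P)^2+(\sqrt Q-\sqrt{P'})^2$. Hence $\mathbb E_Qs_{\mathrm H}^2\le\chi+a+a'\le5(a+a')$.

Finally, $\mathbb E_Ps_{\mathrm{TV}}=\frac12\mathrm{TV}(P,P')$, and $s_{\mathrm{TV}}$ takes values in an interval of length one. ∎

## Appendix B: Proofs of the decoupling results

Fix a context. Let $\kappa_M^h(z)$ and $\ell_M^h(z)$ be the TV and $D^2$ distances between $P_M^h(\cdot\mid z)$ and $P_\star^h(\cdot\mid z)$. Along a trajectory, put

$$\rho_h^M=\prod_{j<h}\big(1-\ell_M^j(z^j)/2\big),\qquad\text{so that}\qquad\sum_{j<h}\rho_j^M\ell_M^j(z^j)=2(1-\rho_h^M).\tag{3}$$

**Lemma 2.** For every $M$ and $\pi$, with TV and $D$ evaluated at $(P_M^\pi,P_\star^\pi)$:

1. $\mathrm{TV}\le\sum_h\langle d_\star^{h,\pi},\kappa_M^h\rangle$.
2. For each $h$, $\langle d_\star^{h,\pi},\kappa_M^h\rangle\le2\,\mathrm{TV}$ and $\langle d_\star^{h,\pi},\ell_M^h\rangle\le4D^2$.
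3. $\mathbb E_\star^\pi\sum_h\rho_h^M\ell_M^h(z^h)\le3D^2$.

*Proof.* For item 1, replace the transition kernels one at a time.

For item 2, the left sides are the distances between two laws. Both run $M_\star$ up to $z^h$. One then takes a step of $M_\star$, and the other a step of $M$. Apply data processing and the triangle inequality, through the law that uses $M$ for all $h$ steps.

For item 3, let $Z$ be the likelihood ratio of $P_M^\pi$ to $P_\star^\pi$. Let $N=\sqrt Z/\rho_{H+1}^M$, with $0/0=0$. Each one-step factor of $N$ has conditional mean at most one, so $\mathbb E_\star^\pi N\le1$. Also $\mathbb E_\star^\pi Z\le1$. Hölder's inequality gives

$$1-D^2/2=\mathbb E_\star^\pi\sqrt Z=\mathbb E_\star^\pi\big(ZN\rho_{H+1}^M\big)^{1/3}\le\big(\mathbb E_\star^\pi\rho_{H+1}^M\big)^{1/3}.$$

Thus $1-\mathbb E_\star^\pi\rho_{H+1}^M\le3D^2/2$, and (3) finishes the proof. ∎

Define the Bellman error $\mathcal E_M^h(z)=(P_M^h-P_\star^h)[r+V_M^{h+1}](z)$. Telescoping gives $V_M-V_\star^{\pi_M}=\sum_h\langle d_\star^{h,\pi_M},\mathcal E_M^h\rangle$.

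### B.1 Proof of Proposition 2

The hypothesis states that

$$\mathbb E_M\langle d_\star^{h,\pi_M},\mathcal E_M^h\rangle\le\Big(c\,\mathbb E_M\langle d_\star^{h,\pi_{\rm gen}(h,p)},\tilde\ell_M^h\rangle\Big)^\alpha+\epsilon_0 .$$

Here $\tilde\ell$ is the squared Hellinger distance of the next states plus the squared difference of the mean rewards. We have $\tilde\ell\le\ell+\kappa^2\le2\ell$. Complete each generated policy arbitrarily after step $h$, apply Lemma 2(2), and sum over $h$ using the concavity of $x^\alpha$. ∎

### B.2 Proof of Proposition 3

Let $M,M'\sim p$ be independent, and let $\nu_M$ be the equal mixture of $\pi_M$ and $\mu_M$. Define the coupled and decoupled errors

$$e=\mathbb E_M\mathbb E_{\pi\sim\nu_M}\mathrm{TV}(P_M^\pi,P_\star^\pi),\qquad\delta=\mathbb E_{M,M'}\mathbb E_{\pi\sim\nu_{M'}}\mathrm{TV}(P_M^\pi,P_\star^\pi).$$

Then $\mathbb E_M[V_M-V_\star^{\pi_M}]\le2e$. Fix a level $h$ and drop it from the notation. Put

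$$a_M=\mathbb E_{M'}d_{M'}^{\nu_M},\qquad\bar a=\mathbb E_Ma_M,\qquad b=\mathbb E_Md_M^{\nu_M},\qquad\bar d=\mathbb E_Md_\star^{\nu_M}.$$

Data processing and convexity give

$$\mathbb E_M\mathrm{TV}(a_M,d_\star^{\nu_M})\le\delta,\qquad\mathrm{TV}(\bar a,\bar d)\le\delta,\qquad\mathrm{TV}(b,\bar d)\le e .$$

By Lemma 2(2), $\mathbb E_M\langle\bar d,\kappa_M\rangle\le2\delta$. Since $0\le\kappa_M\le1$, it follows that $\mathbb E_M\langle\bar a,\kappa_M\rangle\le3\delta$.

Apply Definition 2 inside each $M'$ and average. This gives $\sum_z(a_M-2Rb)_+\le u(R)$. With $a_M'=\min\{a_M,2Rb\}$, we obtain

$$\mathbb E_M\langle d_\star^{\nu_M},\kappa_M\rangle\le\delta+u(R)+\mathbb E_M\langle a_M',\kappa_M\rangle .$$

Let $U=\{z:b(z)>2\bar d(z)\}$. Outside $U$ we have $a_M'\le4R\bar d$, so these pairs contribute at most $8R\delta$ to the last term.

For $U$ itself, $b(U)/2\le b(U)-\bar d(U)\le e$. Moreover, $\mathbb E_M(a_M')^2\le2Rb\,\bar a$ pointwise. By Cauchy–Schwarz, omitting pairs with $\bar a=0$,

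$$\mathbb E_M\sum_{U}a_M'\kappa_M\le\Big(\sum_U\frac{\mathbb E_M(a_M')^2}{\bar a}\Big)^{1/2}\big(\mathbb E_M\langle\bar a,\kappa_M^2\rangle\big)^{1/2}\le\sqrt{12Re\delta}.$$

Sum over levels and use Lemma 2(1):

$$e\le H\big(u(R)+9R\delta+\sqrt{12Re\delta}\big)\le Hu(R)+15H^2R\delta+e/2 .$$

Therefore $2e\le4Hu(R)+60H^2R\delta$. ∎

### B.3 Proof of Proposition 4

Fix $M$ and run $\pi_M$ in $M_\star$. Let $\mathbb E_h$ condition on the history through $z^h$. Write $V_h=V_M^h(x^h)$ and $\bar r_h=\mathbb E_hr^h$, and abbreviate $\ell_h,\rho_h,\mathcal E_h$ similarly. Let $\sigma_h^2$ be the conditional variance of $r^h+V_{h+1}$, and let $w_h=w_M^h(z^h)=\sigma_h^2+\ell_h$.

We have $\mathbb E_h[V_h-V_{h+1}]=\bar r_h+\mathcal E_h$. Applying (1) to the centered backup gives

$$|\mathcal E_h|\le2\sigma_h\sqrt{\ell_h}+2\ell_h .\tag{4}$$

**Step 1: the value gap.** By telescoping, $V_1=\sum_h\rho_h(V_h-V_{h+1}+\ell_hV_{h+1}/2)$. Taking expectations and using (4) with Cauchy–Schwarz,

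$$V_M-V_\star^{\pi_M}\le\mathbb E\sum_h\rho_h(\mathcal E_h+\ell_h/2)\le\sqrt{11}\ \mathbb E\sum_h\rho_h\sqrt{w_h\ell_h}.\tag{5}$$

**Step 2: the weights have bounded remaining mass.** Expanding the square gives

$$\sigma_h^2\le2\bar r_h+2\,\mathbb E_h(V_{h+1}-V_h)^2\le6\bar r_h+2\,\mathbb E_h[V_{h+1}^2-V_h^2]+4|\mathcal E_h| .$$

By (4), $4|\mathcal E_h|\le\sigma_h^2/2+40\ell_h$. Hence $w_h\le12\bar r_h+4\,\mathbb E_h[V_{h+1}^2-V_h^2]+81\ell_h$.

Multiply by $\rho_h$ and sum over $h\ge j$. The rewards sum to at most one. Summation by parts gives $\sum_{h\ge j}\rho_h(V_{h+1}^2-V_h^2)\le1$, and (3) gives $\sum_h\rho_h\ell_h\le2$. Thus, for every $j$,

$$\mathbb E_j\sum_{h\ge j}\rho_hw_h\le178 .\tag{6}$$

**Step 3: decoupling.** Define

$$m_M^h(z)=\mathbb E_\star^{\pi_M}\big[\rho_h^M\mathbf 1\{z^h=z\}\big]\le\sup_\pi d_\star^{h,\pi}(z),\qquad\bar w^h=\mathbb E_{M'\sim p}\big[m_{M'}^hw_{M'}^h\big].$$

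By (5) and Cauchy–Schwarz, omitting pairs with $\bar w^h=0$,

$$\mathbb E_M\big[V_M-V_\star^{\pi_M}\big]\le\sqrt{11}\Big(\sum_{h,z}\frac{\mathbb E_M[(m_M^h)^2w_M^h]}{\bar w^h}\Big)^{1/2}\Big(\mathbb E_M\sum_h\langle\bar w^h,\ell_M^h\rangle\Big)^{1/2}.$$

The first sum is at most $HC$. The second equals $\mathbb E_{M,M'}\mathbb E_\star^{\pi_{M'}}\sum_h\rho_h^{M'}w_{M'}^h\ell_M^h$.

Since $\ell\le2$, (3) implies $\ell_M^h\le\sum_{j\le h}\rho_j^M\ell_M^j$ along every trajectory. Exchange the sums, apply (6) to $M'$, and then use Lemma 2(3):

$$\mathbb E_\star^{\pi_{M'}}\sum_h\rho_h^{M'}w_{M'}^h\ell_M^h\le178\ \mathbb E_\star^{\pi_{M'}}\sum_j\rho_j^M\ell_M^j\le534\,D^2\big(P_M^{\pi_{M'}},P_\star^{\pi_{M'}}\big).$$

The claim follows because $11\cdot534\le6000$. ∎

## Appendix C: Proofs of the lower bounds

We first bound the coverability of the public process. Non-test states have policy-independent probabilities, so they contribute at most $2$ at each level. Test states of at most one slot occur at any level. After $i$ test steps, there are at most $q^{i+1}$ of them, and each has probability at most $(\Delta/k)q^{-i}$ under every policy. Counting both actions, they contribute at most $2\Delta q/k$.

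### C.1 Proof of Proposition 5

Let $m=4^LL^2$, and append a *tag* in $[qm]$ to every test state.

The model $M_\theta$ follows the public process with independent uniform tags. At the last test step, it pays a Bernoulli$(1/2)$ reward if $g_L=0$. All other rewards are zero.

The environment $E_{\theta,B}$ is indexed by $\theta$ and a set $B\subset[qm]$ of size $m$. It follows the public process and raises a flag at the first collision. Tags are uniform on $B$ when the flag is raised, and uniform on the complement otherwise. The environment pays the Bernoulli reward only if $g_L=0$ and the flag is down. The current tag determines the flag, so this is an MDP.

**Item 1.** Couple $M_\theta$ and $E_{\theta,B}$ until there is a collision or the model's tag falls in $B$. Each event has probability at most $1/q$ per test step. If neither occurs, the trajectories and rewards agree. So the TV distance is at most $2\Delta L/q$ under every policy.

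**Item 2.** Independent uniform tags do not change coverability. In the environment, apply the public bound separately to the two values of the flag.

**Item 3.** Under every policy, $y_i$ lies in the span of $\lambda_1,\dots,\lambda_i$, which has at most $q$ elements. Under the uniform policy, $y_i$ is conditionally uniform on this span. The occupancy ratio is therefore at most $2q$ on test states and at most $2$ elsewhere. Test states have total mass at most $\Delta$.

**Item 4.** By (F), only an episode that plays $\theta$ can earn reward. The optimal value is $\Delta/2$. The value of any policy is $\Delta/2$ times its probability of playing $\theta$, given that a test occurs.

Draw $\theta$ and $B$ uniformly. After the learner's $n$ episodes, run its output for one more episode in which a test is forced. It suffices to show that $\theta$ is played in one of these $n+1$ episodes with probability at most $1/2$.

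Consider a *null experiment* with the public dynamics and zero rewards, in which each tag is uniform among the values not yet shown. It does not involve $\theta$, and at most $n+1$ action strings are played. So $\theta$ is played with probability at most $(n+1)2^{-L}\le1/4$.

For the real experiment, write $B=\varsigma([m])$ for a uniform permutation $\varsigma$ of $[qm]$. Generate each tag as $\varsigma(\zeta)$, where the raw tag $\zeta$ is uniform on $[m]$ or on its complement, according to the flag. Reveal values of $\varsigma$ only when they are needed. A new raw tag then produces a uniform unseen tag, whatever the flag is.

The two experiments can thus be coupled until $\theta$ is played or a raw tag repeats. A repeat has probability at most $((n+1)L)^2/m\le1/16$. So $\theta$ is played in the real experiment with probability at most $5/16$. The error averaged over $(\theta,B)$ is at least $\Delta/4$. ∎

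### C.2 Proof of Proposition 6

The MDP $M_\theta$ follows the public process with one change: when $a_i\ne\theta_i$, it draws $\lambda_i$ uniformly from the $q-1$ values other than $g_{i-1}$. It pays $\mathbf 1\{g_L=0\}$ at the last test step. Collisions never occur, so by (F) it pays exactly when $\theta$ is played. Its optimal value is $\Delta$.

Since $(1-1/q)^L\ge1/2$, each sequence $\lambda_1,\dots,\lambda_i$ has conditional probability at most $2q^{-i}$. The coverability is therefore at most $2+4\Delta q/k$.

For $i\in[L]$, define an MDP $N_{\theta,i}$ that always runs a test, in a uniform slot, and never pays reward.

- Before test step $i$, it follows $M_\theta$.
- At step $i$, it sets $\lambda_i=g_{i-1}$ if $a_i\ne\theta_i$, and draws $\lambda_i$ uniformly otherwise.
- After step $i$, it follows the public process.

Let $v_0=(1-1/q)^L$ and $v_i=(1-1/q)^{i-1}/q$. In each episode, the adversary chooses among $M_\theta,N_{\theta,1},\dots,N_{\theta,L}$ with probabilities proportional to $v_0,\Delta v_1,\dots,\Delta v_L$. The replacement probability is at most $\Delta(1-v_0)/v_0\le2\Delta L/q$.

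The probability that a test occurs does not depend on $\theta$, and its slot is uniform. Given a test, the components have probabilities $v_0,v_1,\dots,v_L$. This is the law of the first head in $L$ independent tosses of a coin of bias $1/q$, with $v_0$ standing for no head.

Reveal these coins one test step at a time. Suppose no head has appeared yet and $a_i\ne\theta_i$. Then $\lambda_i=g_{i-1}$ with probability $1/q$, and each other value has probability $(1-1/q)/(q-1)=1/q$. In all other cases $\lambda_i$ is uniform by construction. The observed dynamics are therefore those of the public process, with a test probability independent of $\theta$. Rewards are zero unless $\theta$ is played.

The value of a policy in $M_\theta$ is $\Delta$ times its probability of playing $\theta$ in a public test, because the two processes agree along correct actions. Append one such test, run with the output policy, to the learner's $n$ episodes. Until $\theta$ is first played, the whole interaction coincides with a zero-reward experiment that does not involve $\theta$. So $\theta$ is played with probability at most $(n+1)2^{-L}\le1/4$, and the expected value is at most $\Delta/4$. ∎
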